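\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\cH{{\mathcal H}}
\def\cA{{\mathcal A}}
\def\E{{\mathrm E}}
\def\vac{{\mathrm{vac}}}
\def\Tr{\mathop{\rm Tr}\nolimits}
\def\re{\mathop{\rm Re}\nolimits}
\def\im{\mathop{\rm Im}\nolimits}

\title{Quantum Hunt-Stein theorem for the Gaussian unitary group:\\
A sharp vacuum-mode threshold and a quantum analogue of the $T^2$ test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum Hunt-Stein theorem reduces min-max testing to invariant tests when the symmetry group is amenable. The group of homogeneous Gaussian unitaries, which describes unknown squeezing, is not amenable. We determine how many vacuum modes make the reduction valid for this group. For $n$ copies of an $m$-mode system and $0\le a<m<\infty$, it is valid on the set of all states with $a$ vacuum modes if and only if $a\ge n-1$. For infinitely many modes it is valid on all states. Neither Gaussianity nor an energy bound is assumed.

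We deduce that a uniformly most powerful (UMP) min-max test of zero mean, based on $n\ge2$ copies of a pure Gaussian state with unknown squeezing, exists if and only if $m\ge n$. For one displaced thermal mode of unknown temperature, sent with $m-1$ vacuum modes through an unknown homogeneous Gaussian unitary, we construct a quantum $T^2$ test from $n\ge3$ copies. It is UMP unbiased invariant for every $m$, and UMP unbiased min-max for $m\ge n$. For infinitely many modes we also obtain the exact min-max test of pure Gaussianity, at every level and sample size.
\end{abstract}

\section{Introduction}

A source of quantum light usually has features that the experimenter neither controls nor wishes to examine. A test of such a source should work for every value of these disturbance parameters, so it is natural to judge the test by its worst error. When the disturbance is a group action, the basic tool for this min-max problem is the quantum Hunt-Stein theorem, which says that invariant tests are sufficient. It is due to Holevo \cite{Hol} for compact groups, and to Bogomolov \cite{Bog} and Ozawa \cite{Oza} for amenable groups.

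Kumagai and Hayashi \cite{KH} used this theorem to derive quantum $\chi^2$, $t$ and $F$ tests for displaced thermal states. Their groups consist of phase shifts or mean shifts, and are abelian. Invariance under mean shifts is also used in the recent works \cite{Lah,KLY}. A general Gaussian state, however, is squeezed, and its normal modes are unknown. Testing its mean is the quantum form of Hotelling's problem. Tsuda \cite{Tsu} pointed out that no optimal test was known under unknown squeezing, even at a known temperature. He constructed an invariant test and computed its error for pure states, but left its optimality undecided.

The obstacle is that the Gaussian unitaries represent the symplectic group, which is not amenable. For such groups invariant tests can fail to be min-max, as Stein's example for the general linear group shows \cite[Chapter 8]{LR}. Even the first nontrivial case of the classical $T^2$ test required a special construction by Giri, Kiefer and Stein \cite{GKS}. The obstacle is not confined to Gaussian states. In finite dimension, the optimal test of a unitarily invariant property is found by averaging over the unitary group \cite{CHW}. The corresponding bosonic properties, such as Gaussianity, are invariant under Gaussian unitaries. Their invariant tests are described by a duality with the orthogonal group \cite{KV,How}, which has recently been applied to testing \cite{Gir,Iye,Yag,Bri} and to tomography \cite{Che}. But there is no invariant probability measure over which to average, and the duality does not say whether a non-invariant test can do better.

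In this paper we answer that question. Say that a state has $a$ vacuum modes if some Gaussian unitary puts $a$ of its modes in the vacuum. Our main result, Theorem \ref{main}, is the following for $n$ copies of an $m$-mode system.
\begin{quote}
For $0\le a<m<\infty$, the conclusion of the Hunt-Stein theorem holds on all states with $a$ vacuum modes if and only if $a\ge n-1$. For $m=\infty$ it holds on all states.
\end{quote}
If the group includes the mean shifts, the threshold is $n-2$. The states are otherwise arbitrary, and may be entangled across the copies. In particular, on the set of all states and for $n\ge2$, the conclusion fails for every finite $m$, but it holds for the boson field.

The theorem gives exact optimal tests, which are listed in Table 1. We settle Tsuda's problem for pure states in every dimension. For one thermal mode with unknown temperature, we obtain a quantum $T^2$ test, which compares two commuting angular momenta. We also treat the testing of pure Gaussianity. The sample complexity of this problem is known up to a constant factor \cite{Iye,Yag,Bri}, and the projection test is known to be optimal among tests with zero type I error \cite{Iye}. Under the hypothesis of our theorem, we find the exact optimum at every level.

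\begin{table}[htb]
\begin{center}
\small
\begin{tabular}{|l|l|l|c|}\hline
Testing problem & Condition & Result & Section\\ \hline\hline
Mean, pure states & $m\ge n$ & UMP min-max test & 5.1\\
($n\ge2$) & $m<n$ & no UMP min-max test & 5.1\\ \hline
Mean, one thermal mode & $m\ge n$ & UMP unbiased min-max test & 5.2\\
($n\ge3$, temperature unknown) & any $m$ & UMP unbiased invariant test & 5.2\\ \hline
Mean, $k$ Gaussian modes & $m\ge k+n-1$ & min-max similar test for each orbit & 4\\ \hline
Temperature of one mode ($n\ge3$) & $m\ge n-1$ & UMP min-max test & 6\\ \hline
Pure Gaussianity ($n\ge2$) & $a\ge n-2$ or $m=\infty$ & UMP min-max test & 7\\ \hline
\end{tabular}
\end{center}
\caption{Optimal tests from $n$ copies when an $m$-mode Gaussian unitary is a disturbance parameter. In Sections 4--6 the remaining input modes are in the vacuum.}
\end{table}

The first step of the proof is to average over a triangular subgroup, an idea that we take from the classical theory \cite{GKS}. For $m\ge n$ this leaves a quantum system on the compact group $O(n)$. The occurrence of $L^2(O(n))$ in this range is familiar in the theory of dual pairs \cite{Li}. The new observation is that, with $n-1$ vacuum modes, all the reduced states are invariant under the \emph{right} translations of $O(n)$. These translations do not come from Gaussian unitaries, but averaging over them produces a fully invariant test.

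The rest of the paper is arranged as follows. Section 2 describes the groups, and Section 3 states the main theorem. Section 4 reduces testing for Gaussian states to a classical problem. Sections 5 to 7 derive the optimal tests. Section 8 compares the quantum $T^2$ test with the number measurement and with the classical $T^2$ test, and Section 9 concludes. The main theorem and the nonexistence result are proved in the Appendix.

\section{Bosonic system and Gaussian unitary group}

An $m$-mode system has the Hilbert space $\cH_m=L^2(\R^m)$. Let $G_m$ be the group of unitaries on $\cH_m$ that implement linear symplectic transformations of the positions and momenta. We call it the (homogeneous) \textbf{Gaussian unitary group}. Let $\widetilde G_m$ be the group generated by $G_m$ and the mean shift operators $W_\theta$, $\theta\in\C^m$.

Appending a vacuum mode embeds $\cH_m$ in $\cH_{m+1}$. The completion of the union is the Fock space $\cH_\infty$ of a boson field. On it we use $G_\infty:=\bigcup_m G_m$ and $\widetilde G_\infty:=\bigcup_m\widetilde G_m$. A state is always a density operator. The vacuum vector of any system is denoted by $\Omega$, and the vacuum state by $\vac$.

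We write $|\theta)$ for a coherent vector. The one-mode displaced thermal state with mean parameter $\theta\in\C$ and number parameter $N$ is
\[
\rho_{\theta,N}=\frac1{\pi N}\int_\C|\xi)(\xi|\,e^{-|\xi-\theta|^2/N}d\xi\quad(N>0),\qquad \rho_{\theta,0}=|\theta)(\theta|.
\]
Throughout, $q:=N/(N+1)$ and $0^0:=1$. For $r\ge0$, the photon number of $\rho_{r,N}$ has the distribution \cite[Lemma 2.3]{KH}
\begin{equation}\label{photon}
P_{r,N}(t)=(1-q)e^{-(1-q)r^2}\sum_{i=0}^t\frac{((1-q)r)^{2i}}{(i!)^2}\,\frac{t!}{(t-i)!}\,q^{t-i}.
\end{equation}

For finite $m$ we identify $\cH_m^{\otimes n}$ with $L^2(\R^{n\times m})$. The rows of $X\in\R^{n\times m}$ label the copies, and the columns label the modes. There are two commuting actions,
\[
V_g:=g^{\otimes n}\quad(g\in G_m),\qquad (U_hf)(X):=f(h^{-1}X)\quad(h\in O(n)).
\]
Since $U_h$ fixes the vacuum, it is compatible with the embeddings and is also defined for $m=\infty$. We use the notation $V_g$ for $g\in\widetilde G_m$ as well. Put $e:=n^{-1/2}(1,\dots,1)^T$, and let $O(n-1)$ denote the stabilizer of $e$. Define the von Neumann algebras
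\[
\cA:=\{U_h\mid h\in O(n)\}'',\qquad \widetilde\cA:=\{U_h\mid h\in O(n-1)\}''.
\]

If $h_0\in O(n)$ maps $e$ to the first coordinate vector, we call $U_{h_0}$ the \textbf{concentrating operator}, following \cite{KH}. It commutes with $V_g$ for $g\in G_m$. Conjugation by it gives
\begin{equation}\label{conc}
W_\theta^{\otimes n}\mapsto W_{\sqrt n\theta}\otimes I^{\otimes(n-1)},\qquad
\rho_{\theta,N}^{\otimes n}\mapsto\rho_{\sqrt n\theta,N}\otimes\rho_{0,N}^{\otimes(n-1)}.
\end{equation}

\begin{lem}\label{dual}
For finite $m$, the commutant of $\{V_g\mid g\in G_m\}$ is $\cA$, and the commutant of $\{V_g\mid g\in\widetilde G_m\}$ is $\widetilde\cA$.
\end{lem}

The first assertion is the duality theorem of Kashiwara-Vergne and Howe \cite{KV,How}. The second follows from the first and (\ref{conc}), because the mean shifts act irreducibly on the first copy. For $m=\infty$ we only need that the elements of $\cA$ and $\widetilde\cA$ commute with the respective groups.

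Let $P_0:=\int_{O(n)}U_h\,dh$ and $\widetilde P_0:=\int_{O(n-1)}U_h\,dh$ be the projections onto the invariant vectors. Invariant measures on compact spaces are always normalized.

\begin{lem}\label{proj}
{\rm(i)} If $T\in\cA$ satisfies $0\le T\le I$ and $\langle\Omega,T\Omega\rangle\le\alpha$, then $I-T\ge(1-\alpha)P_0$. The same holds with $\widetilde\cA$ and $\widetilde P_0$.

{\rm(ii)} Let $n\ge2$, $g\in G_m$, $\psi=V_g|\theta)^{\otimes n}$ and $r=\sqrt n|\theta|$. Then
\[
\langle\psi,P_0\psi\rangle=p_n(r):=\int_{S^{n-1}}e^{-r^2(1-\omega_1)}d\omega,
\]
and $r^{n-1}p_n(r)$ tends to a positive constant as $r\to\infty$.
\end{lem}

\begin{proof}
Every element of $\cA$ commutes with $P_0$ and is a scalar on its range, which contains $\Omega$. This gives (i). For (ii) we may take $g=I$, and then $\langle\psi,U_h\psi\rangle=\exp(-r^2(1-\langle e,he\rangle))$. Integrating over $h$ gives the formula, which appears in \cite[Theorem 4]{Tsu}. The limit follows from Laplace's method.
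\end{proof}

\section{Quantum hypothesis testing under Gaussian unitaries}

\subsection{Formulation}

Let $G$ be $G_m$ or $\widetilde G_m$, and let $\mathcal S_0,\mathcal S_1$ be disjoint $G$-invariant sets of states on $\cH_m^{\otimes n}$. We consider
\[
H_0:\rho\in\mathcal S_0\quad\text{vs.}\quad H_1:\rho\in\mathcal S_1 .
\]
A test is an operator $0\le T\le I$, and it rejects $H_0$ with probability $\Tr\rho T$. Fix $0<\alpha<1$. The test has level $\alpha$ if $\Tr\rho T\le\alpha$ on $\mathcal S_0$. It is \textbf{similar} if equality holds on $\mathcal S_0$. A level $\alpha$ test is \textbf{unbiased} if $\Tr\rho T\ge\alpha$ on $\mathcal S_1$. A test is invariant if it commutes with $V_g$ for all $g\in G$.

The type II error and its worst value on an orbit are
\[
\beta_T(\rho):=1-\Tr\rho T,\qquad \beta_T^*(\rho):=\sup_{g\in G}\beta_T(V_g\rho V_g^*).
\]
A level $\alpha$ test is \textbf{UMP min-max} if it minimizes $\beta_T^*(\rho)$ among level $\alpha$ tests, simultaneously for all $\rho\in\mathcal S_1$. It then minimizes the worst error on every union of orbits as well. A UMP unbiased min-max test is defined in the same way within the unbiased tests. A UMP unbiased invariant test minimizes every $\beta_T(\rho)$ within the unbiased invariant tests.

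\subsection{The vacuum-mode threshold}

We say that the \textbf{Hunt-Stein property} holds on a set $\mathcal S$ of states if, for every test $T$, there is an invariant test $\overline T$ such that
\begin{equation}\label{HS}
\inf_{g\in G}\Tr V_g\rho V_g^*T\ \le\ \Tr\rho\overline T\ \le\ \sup_{g\in G}\Tr V_g\rho V_g^*T\qquad(\rho\in\mathcal S).
\end{equation}
A state $\rho$ on $\cH_m^{\otimes n}$ \textbf{has $a$ vacuum modes} if, for some $g\in G$, the first $a$ modes of every copy are in the vacuum in the state $V_g\rho V_g^*$. The element $g$ may depend on $\rho$, so the experimenter need not know which modes these are.

\begin{thm}[\textbf{Quantum Hunt-Stein theorem for Gaussian unitaries}]\label{main}
Let $n\ge1$. Put $\nu=n$ if $G=G_m$, and $\nu=n-1$ if $G=\widetilde G_m$.
\begin{itemize}
\item[{\rm(i)}] If $0\le a<m<\infty$ and $a\ge\nu-1$, the Hunt-Stein property holds on the set of all states with $a$ vacuum modes.
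\item[{\rm(ii)}] If $m=\infty$, the Hunt-Stein property holds on the set of all states.
\item[{\rm(iii)}] If $0\le a<m<\infty$ and $a<\nu-1$, the property fails on the set in {\rm(i)}. More precisely, for every $\alpha\in(0,1)$ and $\varepsilon>0$ there are a state $\rho$ with $a$ vacuum modes and a test $T$, of level $\alpha$ on the orbit of the vacuum, such that
\[
\beta_T^*(\rho)<\varepsilon\,\beta_{T'}(\rho)
\]
for every invariant test $T'$ of level $\alpha$ on that orbit.
\end{itemize}
In {\rm(i)} and {\rm(ii)}, $T\mapsto\overline T$ can be chosen to be a positive unital linear map, into $\cA$ for $G_m$ and into $\widetilde\cA$ for $\widetilde G_m$.
\end{thm}

The proof is given in Appendices A.1 and A.2. The two inequalities in (\ref{HS}) immediately give the following proposition.

\begin{prp}\label{reduce}
Suppose that $\mathcal S_0\cup\mathcal S_1$ is contained in the set of Theorem \ref{main} {\rm(i)} or {\rm(ii)}. If $T$ has level $\alpha$, is similar, or is unbiased, then $\overline T$ has the same property, and
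\[
\beta_{\overline T}(\rho)\le\beta_T^*(\rho)\qquad(\rho\in\mathcal S_1).
\]
Hence a UMP (unbiased) invariant test is a UMP (unbiased) min-max test.
\end{prp}

\begin{rem}
By linearity, {\rm(\ref{HS})} holds for every bounded self-adjoint $T$, and the map sends a POVM with finitely many outcomes to an invariant POVM. The reduction therefore applies to every decision problem with finitely many decisions whose loss depends on the state only through its orbit.
\end{rem}

\section{Reduction to classical hypothesis testing}

For a finite $k\le m$, let $\mathcal G_{m,k}$ be the set of states $g(\sigma\otimes\vac)g^*$, where $g\in G_m$ and $\sigma$ is any $k$-mode Gaussian state. Thus $\mathcal G_{k,k}$ is the set of all $k$-mode Gaussian states. For $n\ge2$ and $G=G_m$, we consider
\[
H_0:\text{the mean of }\rho\text{ is }0\quad\text{vs.}\quad H_1:\text{it is not }0
\quad\text{with }\{\rho^{\otimes n}\}_{\rho\in\mathcal G_{m,k}}.\eqno{(\mathrm{H}\textrm{-}\mathrm{G})}
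\]

Let $\lambda$ and $\mu$ label the irreducible representations of $O(n)$ and $O(n-1)$. The restriction of $\lambda$ to $O(n-1)$ is multiplicity-free (see, for example, \cite{SZ}). We write $\mu\prec\lambda$ when $\mu$ occurs in it. The isotypic projections of the two groups commute. Their products $P_{\lambda\mu}$, $\mu\prec\lambda$, form a projective measurement. By multiplicity-freeness, the tests in $\cA$ that commute with $O(n-1)$ are exactly
\[
T_\varphi=\sum_{\mu\prec\lambda}\varphi(\lambda,\mu)P_{\lambda\mu},\qquad 0\le\varphi\le1 .
\]
For $\rho=g(\sigma\otimes\vac)g^*$, the outcome has the distribution
\[
p_\sigma(\lambda,\mu):=\Tr\sigma^{\otimes n}P_{\lambda\mu},
\]
which depends neither on $g$ nor on $m$.

\begin{lem}\label{similar}
{\rm(i)} In $(\mathrm{H}\textrm{-}\mathrm{G})$, every test in $\cA$ has the same rejection probabilities as some $T_\varphi$.

{\rm(ii)} The test $T_\varphi$ is similar if and only if
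\begin{equation}\label{neyman}
\sum_{\mu\prec\lambda}\varphi(\lambda,\mu)\dim\mu=\alpha\dim\lambda
\end{equation}
for every $\lambda$ that occurs in $\cH_k^{\otimes n}$.
\end{lem}

\begin{proof}
The Wigner function of $\sigma^{\otimes n}$ is the density of a matrix with independent, identically distributed normal rows. Hence $\sigma^{\otimes n}$ commutes with $O(n-1)$, and with $O(n)$ when the mean is zero. Averaging $U_hTU_h^*$ over $O(n-1)$ proves (i).

For (ii), work on $\cH_k^{\otimes n}$ and put $F:=\int_{O(n)}U_hT_\varphi U_h^*dh-\alpha I$. By Schur's lemma, (\ref{neyman}) means that $F=0$. Similarity means that $\Tr\sigma^{\otimes n}F=0$ for every zero-mean Gaussian $\sigma$. It remains to show that the latter implies $F=0$.

Label the coherent vectors of $\cH_k^{\otimes n}$ by $Z\in\R^{n\times2k}$. The function $(Z|F|Z)$ is bounded, continuous and $O(n)$-invariant, so it is a function of $Z^TZ$. A mixture of coherent states with normal weight $\mathcal N(0,\Sigma)$ is a zero-mean Gaussian state. The function therefore has expectation zero whenever the rows of $Z$ are independent with law $\mathcal N(0,\Sigma)$, for any $\Sigma>0$. The statistic $Z^TZ$ is complete in this exponential family \cite[Theorem 4.3.1]{LR}, so the function vanishes. A bounded operator is determined by its coherent-state expectations, and thus $F=0$.
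\end{proof}

\begin{thm}\label{classical}
Let $m\ge k+n-1$, and let $\sigma$ be a $k$-mode Gaussian state with nonzero mean. For each $\lambda$, let $\varphi(\lambda,\cdot)$ reject for the largest values of $p_\sigma(\lambda,\mu)/\dim\mu$, with randomization chosen to satisfy {\rm(\ref{neyman})}. Then $T_\varphi$ minimizes the worst type II error on the orbit of $(\sigma\otimes\vac)^{\otimes n}$ among all similar tests for $(\mathrm{H}\textrm{-}\mathrm{G})$.
\end{thm}

\begin{proof}
All states of the family have $n-1$ vacuum modes. By Proposition \ref{reduce} and Lemma \ref{similar}, it suffices to maximize $\sum\varphi\,p_\sigma$ subject to (\ref{neyman}). The Neyman-Pearson lemma does this for each $\lambda$ separately.
\end{proof}

The measurement in this theorem does not depend on $\sigma$. Only the ordering of its outcomes may do so. In Section 5.2 we show that one ordering serves all alternatives when $k=1$.

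\section{Hypothesis testing of the mean parameter with unknown squeezing}

In this section $G=G_m$, and
\[
\rho_{\theta,N,g}:=g(\rho_{\theta,N}\otimes\vac)g^*,\qquad r:=\sqrt n|\theta| .
\]
These states form $\mathcal G_{m,1}$. For $m=1$ they are all the one-mode Gaussian states. For finite $m$, those with $N=0$ are all the pure $m$-mode Gaussian states.

\subsection{The case of pure states}

For $n\ge2$ we consider
\[
H_0:\theta=0\quad\text{vs.}\quad H_1:\theta\ne0\quad\text{with }\{\rho_{\theta,0,g}^{\otimes n}\}_{\theta\in\C,\ g\in G_m}.\eqno{(\mathrm{H}\textrm{-}1)}
\]
This is the pure-state problem of \cite{Tsu}, with the squeezing operator ranging over the whole group. Define
\[
T^{[1]}_\alpha:=I-(1-\alpha)P_0 .
\]
It has level $\alpha$ and type II error $(1-\alpha)p_n(r)$, as does Tsuda's test. Let $\beta^*(r)$ be the infimum of $\beta_T^*(\rho_{\theta,0,g}^{\otimes n})$ over all level $\alpha$ tests.

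\begin{thm}\label{pure}
The problem $(\mathrm{H}\textrm{-}1)$ has a UMP min-max test if and only if $m\ge n$.
\begin{itemize}
\item[{\rm(i)}] If $m\ge n$, then $T^{[1]}_\alpha$ is such a test, and $\beta^*(r)=(1-\alpha)p_n(r)$.
\item[{\rm(ii)}] If $m<n$, there are $c,C>0$, depending on $m,n,\alpha$, such that $cr^{-n}\le\beta^*(r)\le Cr^{-n}$ for $r\ge1$.
\end{itemize}
\end{thm}

\begin{proof}
If $m\ge n$, the states have $n-1$ vacuum modes, so (i) follows from Proposition \ref{reduce} and Lemma \ref{proj}. The assertions for $m<n$ are proved in Appendix A.3.
\end{proof}

The min-max error thus has order $r^{-(n-1)}$ for $m\ge n$, and order $r^{-n}$ for $m<n$. With known squeezing, photon counting gives the error $(1-\alpha)e^{-r^2}$. Unknown squeezing turns this exponential decay into a power law, whatever measurement is used.

\subsection{The case of an unknown number parameter: $T^2$ test}

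For $n\ge3$ we consider
\[
H_0:\theta=0\quad\text{vs.}\quad H_1:\theta\ne0\quad\text{with }\{\rho_{\theta,N,g}^{\otimes n}\}_{\theta\in\C,\ N\ge0,\ g\in G_m}.\eqno{(\mathrm{H}\textrm{-}2)}
\]
The representations of $O(n)$ in $\cH_1^{\otimes n}$ are the spaces $\mathsf H_\ell$ of homogeneous harmonic polynomials of degree $\ell\ge0$. Their dimensions are
\[
d_n(\ell)=\binom{\ell+n-1}{n-1}-\binom{\ell+n-3}{n-1}.
\]
Under $O(n-1)$ we have $\mathsf H_\ell=\bigoplus_{j=0}^\ell\mathsf H_{\ell,j}$, where $\mathsf H_{\ell,j}$ is equivalent to the harmonics of degree $j$ in $n-1$ variables. In particular $d_n(\ell)=\sum_{j\le\ell}d_{n-1}(j)$. The outcome $(\lambda,\mu)$ is therefore a pair of integers $(\ell,j)$ with $0\le j\le\ell$. Here $\ell$ is the angular momentum of all $n$ copies, and $j$ is that of the $n-1$ residual copies in (\ref{conc}).

Write $[x]_0^1:=\min\{1,\max\{0,x\}\}$ and $d_n(-1):=0$. Define
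\begin{equation}\label{T2}
\varphi_\alpha(\ell,j):=\left[\frac{\alpha d_n(\ell)-d_n(j-1)}{d_n(j)-d_n(j-1)}\right]_0^1 ,
\end{equation}
and put $\varphi_\alpha=\alpha$ on all other labels, which have probability zero in $(\mathrm{H}\textrm{-}2)$. We call $T^{[2]}_\alpha:=T_{\varphi_\alpha}$ the \textbf{quantum $T^2$ test}. It rejects when $d_n(j)\le\alpha d_n(\ell)$, with randomization at the next value of $j$. By construction it satisfies (\ref{neyman}).

\begin{thm}\label{hotelling}
For $(\mathrm{H}\textrm{-}2)$, the test $T^{[2]}_\alpha$ is a UMP unbiased invariant test with level $\alpha$ for every $m\ge1$. If $m\ge n$, it is a UMP unbiased min-max test with level $\alpha$.
\end{thm}

The theorem rests on the following monotonicity.

\begin{lem}\label{mono}
For all $\theta$, $N$ and $\ell$, the quantity $w(\ell,j):=\Tr(\rho_{\theta,N}^{\otimes n}P_{\ell j})/d_{n-1}(j)$ is nonincreasing in $j\in\{0,\dots,\ell\}$.
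\end{lem}

\begin{proof}
Apply the concentrating operator and use the Bargmann representation in the variables $z_1,\dots,z_n$. The annihilation operator of the first copy is $b=\partial/\partial z_1$, and $b^*=z_1$. The group $O(n-1)$ acts on $z_2,\dots,z_n$ and commutes with $b$.

A common phase shift of all copies commutes with $P_{\ell j}$. We may thus replace the state by its phase average, which by (\ref{photon}) and (\ref{conc}) is
\begin{equation}\label{avg}
(1-q)^ne^{-(1-q)r^2}\sum_{i\ge0}\frac{((1-q)r)^{2i}}{(i!)^2}\,b^{*i}q^{\hat N}b^i .
\end{equation}
Here $\hat N$ is the total number operator. We compute the matrix of $b$.

Put $\Phi:=z_1^2+\dots+z_n^2$. The Hilbert space is the orthogonal sum of the spaces $\Phi^s\mathsf H_{\ell,j}$, $s\ge0$. The adjoint of multiplication by $\Phi$ is the Laplacian. Hence, for $Y\in\mathsf H_\ell$ and $s\ge1$,
\begin{equation}\label{norm}
\|\Phi^sY\|^2=2s(2s+2\ell+n-2)\|\Phi^{s-1}Y\|^2 .
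\end{equation}
Applying the Laplacian also shows that
\begin{equation}\label{split}
z_1Y=Y_++\frac{\Phi\, bY}{2\ell+n-2}\qquad\text{with }Y_+\in\mathsf H_{\ell+1}.
\end{equation}
The map $Y\mapsto Y_+$ is the adjoint of $b:\mathsf H_{\ell+1}\to\mathsf H_\ell$.

By Schur's lemma, $\|bY\|^2=\gamma_{\ell,j}\|Y\|^2$ on $\mathsf H_{\ell,j}$ for a constant $\gamma_{\ell,j}$, and $\gamma_{j,j}=0$. It follows that $\|Y_+\|^2=\gamma_{\ell+1,j}\|Y\|^2$ on $\mathsf H_{\ell,j}$. Taking norms in (\ref{split}), and using $bb^*=b^*b+I$, we obtain
\[
1+\gamma_{\ell,j}=\gamma_{\ell+1,j}+\frac{2\gamma_{\ell,j}}{2\ell+n-2}.
\]
The solution is
\begin{equation}\label{gamma}
\gamma_{\ell,j}=\frac{\ell(\ell+n-3)-j(j+n-3)}{2\ell+n-4}\qquad(\ell>j).
\end{equation}
Set $\gamma_{\ell,j}=0$ for $\ell\le j$. Then $\gamma_{\ell,j}$ is nonincreasing in $j$ for each $\ell$.

Starting from a unit vector $Y_j\in\mathsf H_{j,j}$, define $Y_{\ell+1}:=(Y_\ell)_+/\sqrt{\gamma_{\ell+1,j}}$. Then $bY_{\ell+1}=\sqrt{\gamma_{\ell+1,j}}\,Y_\ell$. Let $|s,\ell\rangle_j$ be the normalization of $\Phi^sY_\ell$. By (\ref{split}),
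\[
b(\Phi^sY)=\Big(1+\frac{2s}{2\ell+n-2}\Big)\Phi^s\,bY+2s\,\Phi^{s-1}Y_+ .
\]
Together with (\ref{norm}), this gives
\begin{equation}\label{bmat}
b|s,\ell\rangle_j=\sqrt{\Big(1+\frac{2s}{2\ell+n-2}\Big)\gamma_{\ell,j}}\ |s,\ell-1\rangle_j
+\sqrt{\frac{2s}{2\ell+n}\,\gamma_{\ell+1,j}}\ |s-1,\ell+1\rangle_j .
\end{equation}
All entries of this matrix are nonnegative and nonincreasing in $j$. The same is then true of its powers, so $\|b^i|s,\ell\rangle_j\|^2$ is nonincreasing in $j\le\ell$.

The state (\ref{avg}) commutes with $O(n-1)$, so its compression to $\Phi^s\mathsf H_{\ell,j}$ is a scalar. Therefore
\begin{equation}\label{w}
w(\ell,j)=(1-q)^ne^{-(1-q)r^2}\sum_{s\ge0}\sum_{i=0}^{\ell+2s}\frac{((1-q)r)^{2i}}{(i!)^2}\,q^{\ell+2s-i}\,\big\|b^i|s,\ell\rangle_j\big\|^2 .
\end{equation}
Each term is nonincreasing in $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hotelling}]
An unbiased test is similar, by continuity as $\theta\to0$. By Lemma \ref{similar}, an unbiased test in $\cA$ may therefore be replaced by a $T_\varphi$ with
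\[
\sum_{j\le\ell}d_{n-1}(j)\varphi(\ell,j)=\alpha d_n(\ell)\qquad(\ell\ge0).
\]
Its power is $\sum_{\ell,j}d_{n-1}(j)\varphi(\ell,j)w(\ell,j)$. Let $j_\ell\le\ell$ be the smallest $j$ with $\varphi_\alpha(\ell,j)<1$. Lemma \ref{mono} gives
\[
(\varphi_\alpha(\ell,j)-\varphi(\ell,j))\,(w(\ell,j)-w(\ell,j_\ell))\ge0 .
\]
Multiply by $d_{n-1}(j)$, and sum over $j$ and then over $\ell$. The terms containing $w(\ell,j_\ell)$ cancel, so $\varphi_\alpha$ has at least the power of $\varphi$. The choice $\varphi\equiv\alpha$ shows that $T^{[2]}_\alpha$ is unbiased.

For finite $m$, the first assertion now follows from Lemma \ref{dual}. The second follows from Proposition \ref{reduce}, and it implies the first for $m=\infty$.
\end{proof}

\section{Hypothesis testing of the number parameter with unknown squeezing}

Let $G=\widetilde G_m$, so that the mean is also a disturbance parameter. For $n\ge3$ and $N_0>0$ we consider
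\[
H_0:N\le N_0\quad\text{vs.}\quad H_1:N>N_0\quad\text{with }\{\rho_{0,N,g}^{\otimes n}\}_{N\ge0,\ g\in\widetilde G_m}.\eqno{(\mathrm{H}\textrm{-}3)}
\]
Decomposing the $n-1$ residual copies into harmonics, we see that $j$ has the distribution
\begin{equation}\label{pi}
\pi_N(j)=d_{n-1}(j)(1-q)^{n-1}\sum_{s\ge0}q^{j+2s}=\frac{(1-q)^{n-1}}{1-q^2}\,d_{n-1}(j)\,q^j .
\end{equation}

\begin{prp}
Let $m\ge n-1$. The test that rejects for large $j$, randomized to have rejection probability $\alpha$ under $\pi_{N_0}$, is a UMP min-max test for $(\mathrm{H}\textrm{-}3)$.
\end{prp}

\begin{proof}
The states have $n-2$ vacuum modes, so Proposition \ref{reduce} restricts us to tests in $\widetilde\cA$. The states commute with $O(n-1)$. Averaging a test over this group makes it central in $\widetilde\cA$, hence a function of $j$ on our family. Finally, (\ref{pi}) has a monotone likelihood ratio in $j$.
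\end{proof}

\section{Hypothesis testing of Gaussianity}

Again let $G=\widetilde G_m$. Let $\mathcal F$ be any $G$-invariant set of states on $\cH_m$, pure or mixed, that contains no pure Gaussian state. By a pure Gaussian state we mean a member of the $G$-orbit of the vacuum. For $n\ge2$ we consider
\[
H_0:\sigma\text{ is a pure Gaussian state}\quad\text{vs.}\quad H_1:\sigma\in\mathcal F\quad\text{with }\{\sigma^{\otimes n}\}.\eqno{(\mathrm{H}\textrm{-}4)}
\]

\begin{prp}
Suppose that $m=\infty$, or that every state in $\mathcal F$ has $n-2$ vacuum modes. Then $I-(1-\alpha)\widetilde P_0$ is a UMP min-max test for $(\mathrm{H}\textrm{-}4)$. The min-max error on the orbit of $\sigma\in\mathcal F$ is $(1-\alpha)\Tr\sigma^{\otimes n}\widetilde P_0$.
\end{prp}

\begin{proof}
The test is invariant and rejects the vacuum with probability $\alpha$, so it has level $\alpha$. For finite $m$, a state in $\mathcal F$ cannot have $m$ vacuum modes, so $n-2<m$. Proposition \ref{reduce} thus applies in both cases, and Lemma \ref{proj} (i) gives the result.
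\end{proof}

For $n=2$ the hypothesis holds for every $m$ and every $\mathcal F$. In this case $\widetilde P_0$ projects onto the symmetric subspace, and the min-max error is $(1-\alpha)(1+\Tr\sigma^2)/2$. Consequently no two-copy test has worst-case power above its level on the orbit of a pure non-Gaussian state.

\section{Comparison with the number measurement and the classical $T^2$ test}

Suppose first that $N$ and $g$ are known. By \cite[Proposition 5.1]{KH}, the UMP min-max test of $\theta=0$ counts the photons $t$ in the concentrated mode. It rejects with probability
\[
\phi_N(t)=\left[\frac{\alpha q^{-t}-q}{1-q}\right]_0^1 .
\]
For $N=0$ this means $\phi_0(0)=\alpha$ and $\phi_0(t)=1$ for $t\ge1$. Since $G_m$ contains the phase shifts, the power $\sum_t\phi_N(t)P_{r,N}(t)$ is an upper bound on the worst-case power of every level $\alpha$ test in $(\mathrm{H}\textrm{-}2)$. The quantum $T^2$ test attains this bound in the limit of large samples, without knowing $N$ or $g$.

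\begin{prp}
Fix $r>0$ and $N\ge0$, and let $|\theta|=r/\sqrt n$. As $n\to\infty$, the power of $T^{[2]}_\alpha$ tends to $\sum_t\phi_N(t)P_{r,N}(t)$. Hence, for every $m\ge1$, the test is asymptotically min-max against these alternatives among all level $\alpha$ tests.
\end{prp}

\begin{proof}
Fix $t$ and put $\ell=j+t$. Keeping only the first term of (\ref{bmat}) at each step gives
\[
\|b^i|s,\ell\rangle_j\|^2\ge\gamma_{j+t,j}\cdots\gamma_{j+t-i+1,j}\qquad(i\le t).
\]
For fixed $u\ge1$, (\ref{gamma}) shows that $\gamma_{j+u,j}=u(2j+u+n-3)/(2j+2u+n-4)$ tends to $u$, uniformly in $j$. Thus (\ref{w}), (\ref{pi}) and (\ref{photon}) give
\[
d_{n-1}(j)\,w(j+t,j)\ge(1-o(1))\,\pi_N(j)P_{r,N}(t),
\]
uniformly in $j$. Both $d_{n-1}(j)w(j+t,j)$ and $\pi_N(j)P_{r,N}(t)$ are probability distributions of $(j,t)$, and $P_{r,N}$ does not depend on $n$. Their total variation distance therefore tends to zero.

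In (\ref{pi}), $j+2s$ is a sum of $n-1$ independent geometric variables with mean $N$, and the law of $s$ does not depend on $n$. Hence $j/n\to N$ in probability. Moreover, for $u\ge1$,
\[
\frac{d_n(u-1)}{d_n(u)}=\frac{2u+n-4}{2u+n-2}\cdot\frac{u}{u+n-3},
\]
and the ratio is zero for $u=0$. It tends to $q$ when $u/n\to N$. By (\ref{T2}), $\varphi_\alpha(j+t,j)\to\phi_N(t)$ in probability for each $t$. Bounded convergence completes the proof.
\end{proof}

The name of the test comes from the other limit, $N\to\infty$ with $n$ fixed. Under $H_0$ we have $\ell\to\infty$ in probability, and the conditional distribution function of $j$ given $\ell$ is $d_n(j)/d_n(\ell)$. Since $d_n(\ell)\sim2\ell^{n-2}/(n-2)!$, the variable $(j/\ell)^2$ converges to the beta distribution with parameters $((n-2)/2,1)$. This is the null distribution of $(1+T^2/(n-1))^{-1}$, where $T^2$ is Hotelling's statistic for $n$ bivariate normal observations.

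\section{Conclusion}

The Hunt-Stein property holds for the homogeneous Gaussian unitary group whenever $n-1$ vacuum modes are present, and no smaller number suffices for all states. For a boson field it holds without any condition. In these situations min-max testing takes place in the algebra of the compact group $O(n)$, where we have derived exact optimal tests for the mean, the number parameter and pure Gaussianity.

Some problems below the threshold remain open. For pure states with $m<n$ we have found the order of the min-max error, but not its exact value. For mixed states with too few vacuum modes we have not determined a finite-sample min-max test. This includes the model of \cite{Tsu} in which all modes have the same positive temperature.

\appendix
\section{Appendix}

\subsection{Proof of the Hunt-Stein property}

We begin with the triangular subgroup. Let $m$ be finite, and write $x\in\R^m$ as a row vector. Consider the Gaussian unitaries
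\[
(M_Cf)(x)=e^{ixCx^T}f(x),\qquad (D_Lf)(x)=|\det L|^{1/2}f(xL).
\]
Here $C$ is real symmetric, and $L$ is upper triangular with positive diagonal. Let $B\subset G_m$ be the group generated by these operators and the parity $D_{-I}$. The operators $M_C$ form an abelian normal subgroup, and the quotient is a group of triangular matrices. Hence $B$ is solvable.

A solvable group, regarded as a discrete group, has a two-sided invariant mean \cite{Gre}. Using such a mean on $B$, we define $T_B$ by
\begin{equation}\label{mean}
\Tr\rho T_B=\mathop{\rm mean}_{g\in B}\ \Tr V_g\rho V_g^*T
\end{equation}
for all trace class $\rho$. The map $T\mapsto T_B$ is linear, positive and unital. The operator $T_B$ commutes with $V_g$ for $g\in B$. If $T$ is a test, the inequalities (\ref{HS}) hold for every state with $T_B$ in place of $\overline T$.

Put $p=\min\{m,n\}$, and define
\begin{align*}
\mathcal V&:=\{Q\in\R^{n\times p}\mid Q^TQ=I\},\\
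\mathcal R&:=\{R\in\R^{p\times m}\mid R_{ij}=0\ (i>j),\ R_{ii}>0\}.
\end{align*}
Almost every $X\in\R^{n\times m}$ has a unique factorization $X=QR$ with $Q\in\mathcal V$ and $R\in\mathcal R$. In these coordinates,
\begin{equation}\label{jac}
dX=\text{const}\cdot dQ\ \prod_{i=1}^pR_{ii}^{\,n-i}\,dR .
\end{equation}
For $m\le n$ this is the standard Jacobian \cite[Theorem 2.1.13]{Mui}. For $m>n$ the additional columns are only multiplied by the orthogonal matrix $Q$. Thus
\begin{equation}\label{tensor}
\cH_m^{\otimes n}=L^2(\mathcal V)\otimes L^2(\mathcal R),
\end{equation}
where $\mathcal R$ carries the weight in (\ref{jac}). The operator $U_h$ acts on the first factor by left translation.

\begin{lem}\label{tri}
For every bounded $T$ there is an operator $A$ on $L^2(\mathcal V)$ such that $T_B=A\otimes I$.
\end{lem}

\begin{proof}
The operator $V_{M_C}$ multiplies by $\exp(i\Tr CR^TR)$. Up to a constant factor, $V_{D_L}$ is composition with $R\mapsto RL$. Both act only on $L^2(\mathcal R)$, and it suffices to show that together they act irreducibly there.

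The map $R\mapsto R^TR$ is injective on $\mathcal R$. Indeed, the Cholesky factorization recovers the leading $p\times p$ block of $R$, and the other columns are then recovered linearly. Hence the functions $\exp(i\Tr CR^TR)$ generate the Borel sets, and the operators $V_{M_C}$ generate the maximal abelian algebra $L^\infty(\mathcal R)$. An operator that commutes with them is multiplication by a function. The matrices $L$ act transitively on $\mathcal R$. If the operator also commutes with every $V_{D_L}$, the function is therefore constant almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} {\rm(i)} for $G_m$]
It suffices to take $a=n-1$. Then $m\ge n$, so $\mathcal V=O(n)$. Write $T_B=A\otimes I$, and let $(S_hf)(Q):=f(Qh)$ be the right translation. Define
\[
\overline A:=\int_{O(n)}S_hAS_h^*\,dh,\qquad \overline T:=\overline A\otimes I .
\]
The map $T\mapsto\overline T$ is linear, positive and unital. By the Peter-Weyl theorem, the commutant of the right translations is generated by the left translations. Hence $\overline T\in\cA$, and $\overline T$ is invariant under all of $G_m$.

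Split $X=(X',X'')$ into its first $n-1$ columns and its last $k=m-n+1$ columns. We claim that
\begin{equation}\label{key}
\langle\psi,T_B\psi\rangle=\langle\psi,\overline T\psi\rangle\qquad\text{whenever }\psi(X)=\Omega(X')\phi(X'').
\end{equation}
Split $R=(R',Y)$ in the same way. The only restriction on $Y\in\R^{n\times k}$ is $Y_{n1}=R_{nn}>0$. The exponent of $R_{nn}$ in (\ref{jac}) is zero, so the weight depends only on $R'$. Also $\Omega(QR')=\Omega(R')$. The partial trace of $|\psi\rangle\langle\psi|$ over $L^2(\mathcal R)$ therefore has the kernel
\[
\sigma_\psi(Q,Q')=c\int_{Y_{n1}>0}\phi(QY)\overline{\phi(Q'Y)}\,dY,
\]
where $c$ does not depend on $\phi$.

Let $\psi^-(X):=\psi(-X)$. Its kernel $\sigma_{\psi^-}$ is the same integral taken over $Y_{n1}<0$. Consequently $\sigma:=(\sigma_\psi+\sigma_{\psi^-})/2$ has the kernel
\[
\sigma(Q,Q')=\frac c2\int_{\R^{n\times k}}\phi(QY)\overline{\phi(Q'Y)}\,dY .
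\]
The substitution $Y\mapsto h^{-1}Y$ gives $\sigma(Qh,Q'h)=\sigma(Q,Q')$. That is, $\sigma$ commutes with every $S_h$. Both $T_B$ and $\overline T$ commute with the parity $\psi\mapsto\psi^-$. Hence
\[
\langle\psi,T_B\psi\rangle=\Tr\sigma A=\Tr\sigma\overline A=\langle\psi,\overline T\psi\rangle,
\]
which is (\ref{key}).

A state whose first $n-1$ modes are in the vacuum in every copy is a mixture of such vectors $\psi$. So (\ref{mean}) and (\ref{key}) give (\ref{HS}) for this state. All three members of (\ref{HS}) are unchanged when $\rho$ is replaced by $V_g\rho V_g^*$. Thus (\ref{HS}) holds for every state with $n-1$ vacuum modes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} {\rm(i)} for $\widetilde G_m$]
Apply the concentrating operator. It preserves the condition that the first $a$ modes of every copy are in the vacuum. Average $T$ as in (\ref{mean}) over the abelian group $\C^m$ of mean shifts. By (\ref{conc}) and irreducibility, the result is $I\otimes T'$, where $T'$ acts on $n-1$ copies. If $n=1$, it is a scalar and we are done.

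Otherwise $a\ge(n-1)-1$, so the preceding proof applies to $T'$. Put $\overline T:=I\otimes\overline{T'}\in\widetilde\cA$. Let the first $a$ modes of $\rho$ be in the vacuum. Applying (\ref{HS}) to its marginal on the last $n-1$ copies gives
\[
\Tr\rho\overline T\ge\inf_{g\in G_m}\Tr V_g\rho V_g^*(I\otimes T')\ge\inf_{g\in\widetilde G_m}\Tr V_g\rho V_g^*T .
\]
The upper bound is obtained in the same way. Invariance extends both bounds to the orbit of $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} {\rm(ii)}]
We treat $G_\infty$. For $\widetilde G_\infty$, replace $O(n)$ by $O(n-1)$ and $\cA$ by $\widetilde\cA$.

For finite $l\ge n$, the subspace $\cH_l^{\otimes n}\subset\cH_\infty^{\otimes n}$ is invariant under $G_l$ and $O(n)$. By (\ref{tensor}), it contains every irreducible representation of $O(n)$. Restriction to it is therefore an isomorphism from $\cA$ onto the corresponding algebra for $l$ modes. Compress $T$ to this subspace, apply (i), and lift the result to an element $E_l(T)\in\cA$. Each $E_l$ is linear, positive and unital. Let $\overline T\in\cA$ be the weak$^*$ limit of $E_l(T)$ along a fixed free ultrafilter on the integers. The map $T\mapsto\overline T$ has the same three properties.

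If $\rho$ is supported on $\cH_k^{\otimes n}$, then $E_l(T)$ satisfies (\ref{HS}) at $\rho$ for all $l\ge k+n-1$. Hence so does $\overline T$. As $k$ varies, these states are dense in the trace norm. Each member of (\ref{HS}) is Lipschitz in $\rho$ with constant $\|T\|$. Thus (\ref{HS}) holds for every state.
\end{proof}

\subsection{Necessity of the vacuum modes}

\begin{proof}[Proof of Theorem \ref{main} {\rm(iii)}]
First let $G=G_m$, so that $a+1\le n-1$, and put $k=m-a\ge1$.

\textit{The test.} Measure the positions of the first $a+1$ modes in all copies. Let $\Pi$ be the orthogonal projection of $\R^n$ onto the span of the resulting $a+1$ columns. The test $T$ rejects when $|\Pi e|^2>c$. On the orbit of the vacuum, the position density is $O(n)$-invariant, so the span is a uniformly distributed proper subspace. Hence $|\Pi e|^2$ has a fixed beta distribution, and we choose $c\in(0,1)$ to give level $\alpha$.

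\textit{The state.} Identify the phase space of one copy with $\R^{2a}\oplus\R^{2k}$, with its standard complex structure $J$. Let $\epsilon$ be the unit vector of a position coordinate in $\R^{2k}$. Fix $r>0$ and $\tau\ge1$. Start from the coherent state of amplitude $r/\sqrt n$ along $\epsilon$. Apply the squeezing $\Delta_\tau$ that multiplies this position by $\tau$ and its conjugate momentum by $1/\tau$. Then apply a passive unitary $u\in U(k)$ to the last $k$ modes. Let $\rho$ be the Haar average over $u$ of the $n$-th tensor power of the resulting state.

The state $\rho$ has $a$ vacuum modes. By Lemmas \ref{dual} and \ref{proj}, every invariant level $\alpha$ test satisfies
\begin{equation}\label{invlow}
\beta_{T'}(\rho)\ge(1-\alpha)p_n(r).
\end{equation}

\textit{The error of $T$.} The Wigner function of $\rho$ is the density of
\[
Z=(\sqrt2\,r\,e\,\epsilon^T+\Gamma)\,\Delta_\tau u\ \in\R^{n\times2m}.
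\]
Here $\Gamma$ has independent $\mathcal N(0,1/2)$ entries, and the independent Haar element $u$ is written as a real orthogonal matrix. In the state $V_g\rho V_g^*$, the measured columns span $Z\mathcal W$, where $\mathcal W\subset\R^{2m}$ is an isotropic subspace of dimension $a+1$ determined by $g$.

Isotropy means that $\mathcal W\perp J\mathcal W$. The space $\mathcal W\oplus J\mathcal W$ has dimension $2a+2$, so it contains a unit vector $v_1+Jv_2\in\R^{2k}$ with $v_1,v_2\in\mathcal W$. The projection onto $\R^{2k}$ commutes with $J$. Hence one of $v_1,v_2$, which we call $v$, has $|v|\le1$ and a projection onto $\R^{2k}$ of length at least $1/2$. Put $\zeta:=\langle\epsilon,uv\rangle$. If $\zeta_0$ denotes one coordinate of a uniform unit vector in $\R^{2k}$, then
\[
\Pr(\tau|\zeta|<1)\le\Pr(\tau|\zeta_0|<2).
\]

We have
\[
Zv=\tau\zeta(\sqrt2\,re+\Gamma\epsilon)+\Gamma\Delta_\tau(uv-\zeta\epsilon),
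\]
and the last term has norm at most $\|\Gamma\|$. When $\tau|\zeta|\ge1$, the distance from $\sqrt2\,re$ to $Z\mathcal W$ is therefore at most $2\|\Gamma\|$. In that case acceptance implies $2r^2(1-c)\le4\|\Gamma\|^2$. These estimates do not depend on $g$, and so
\[
\beta_T^*(\rho)\le\Pr\big(2\|\Gamma\|^2\ge(1-c)r^2\big)+\Pr(\tau|\zeta_0|<2).
\]
The first term decreases faster than every power of $r$, whereas the bound (\ref{invlow}) has order $r^{-(n-1)}$ and does not depend on $\tau$. Choosing first $r$ and then $\tau$ large proves the assertion.

For $G=\widetilde G_m$, take the above pair $(T,\rho)$ for $n-1$ copies. In the coordinates (\ref{conc}), use $I\otimes T$ and $\vac\otimes\rho$. By Lemma \ref{dual}, the invariant tests are the operators $I\otimes T'$ with $T'$ invariant under $G_m$. The same estimates therefore apply.
\end{proof}

\subsection{The nonexistence of a UMP min-max test for few modes}

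\begin{proof}[Proof of Theorem \ref{pure} for $m<n$]
We use (\ref{tensor}) with $p=m$. Let $\E$ denote expectation over a matrix $X=QR$ with independent $\mathcal N(0,1/2)$ entries. Its density is $\Omega^2$, and $Q$ and $R$ are independent. Put $u:=Q^Te$. For $z\in\C^m$, the vector $\psi_z:=|z/\sqrt n)^{\otimes n}$ is
\[
\psi_z(X)=\Omega(X)\exp\big(\sqrt2\,u^TRz-z^Tz/2-|z|^2/2\big).
\]
By the Iwasawa decomposition, every element of $G_m$ is, up to a phase, the product of an element of $B$ and a passive unitary. For a test $A\otimes I$ we may therefore check the level at the vacuum alone. Its worst error is the maximum of its errors at $\psi_z$ over $|z|=r$.

\textit{Reduction to rank one.} For $f\in L^2(\mathcal V)$ with $\|f\|\le1$, let $T_f:=I-|f\rangle\langle f|\otimes I$. Its error at $\psi_z$ is
\begin{equation}\label{bf}
\beta_f(z)=e^{-2|\re z|^2}\,\E|F_f(Rz)|^2,\qquad F_f(\xi):=\int_{\mathcal V}\overline{f(Q)}\,e^{\sqrt2u^T\xi}\,dQ .
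\end{equation}
It has level $\alpha$ if $|F_f(0)|^2\ge1-\alpha$. The constant function $f=\sqrt{1-\alpha}$ gives $T^{[1]}_\alpha$.

Let $T$ be any level $\alpha$ test, and write $I-T_B=A\otimes I$. Then $0\le A\le I$ and $\langle1,A1\rangle\ge1-\alpha$. Put $f:=\sqrt{1-\alpha}\,A1/\langle1,A1\rangle$. The Cauchy-Schwarz inequality gives $|f\rangle\langle f|\le A$. Hence
\begin{equation}\label{f0}
\|f\|\le1,\qquad F_f(0)=\sqrt{1-\alpha},
\end{equation}
and the worst error of $T_f$ is at most that of $T$, for every $r$ simultaneously.

\textit{Lower bound.} Take $z=(ir,0,\dots,0)^T$, so that $u^TRz=irR_{11}u_1$. By (\ref{f0}),
\[
|F_f(Rz)|\ge\sqrt{1-\alpha}-\sqrt2\,rR_{11}.
\]
The variable $R_{11}$ is the length of a Gaussian vector in $\R^n$. For $r\ge1$, the event $\sqrt2\,rR_{11}\le\sqrt{1-\alpha}/2$ thus has probability at least a positive constant times $r^{-n}$. By (\ref{bf}), $\beta^*(r)\ge cr^{-n}$.

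\textit{Upper bound.} Since $m<n$, the vector $u$ has a smooth density, proportional to $(1-|u|^2)^{(n-m-2)/2}$, on the open unit ball of $\R^m$. Choose $f$ to be a smooth function of $u$ with $0\le f\le1$ and $\int f\,dQ\ge\sqrt{1-\alpha}$, supported in $|u|\le\kappa$ for some $\kappa<1$. Then $F_f$ is the Fourier-Laplace transform of a smooth function with compact support. The Paley-Wiener estimate gives
\[
|F_f(\xi)|\le C_1(1+|\im\xi|)^{-n}e^{\sqrt2\kappa|\re\xi|}.
\]
Write $z=x+iy$, and let $|X|$ be the Frobenius norm. We have $|Ry|=|Xy|$ and $2\sqrt2|Rx|\le2|x|^2+|X|^2$. Hence
\[
\beta_f(z)\le C_1^2e^{-2(1-\kappa)|x|^2}\,\E\big[e^{\kappa|X|^2}(1+|Xy|)^{-2n}\big]
\le C_2e^{-2(1-\kappa)|x|^2}(1+|y|)^{-n}.
\]
For the last step, absorb $e^{\kappa|X|^2}$ into the Gaussian density. Then $Xy$ is $|y|$ times a random vector with a fixed bounded density on $\R^n$. Since $|x|$ or $|y|$ is at least $r/\sqrt2$, we obtain $\beta^*(r)\le Cr^{-n}$.

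\textit{Nonexistence.} Suppose that there is a UMP min-max test. By the reduction above, some $T_f$ satisfying (\ref{f0}) is one. Write $F_f=\sqrt{1-\alpha}\,F_1+F$, where $F$ is entire and $F(0)=0$.

If $F\equiv0$, the error of $T_f$ is $(1-\alpha)p_n(r)$. This exceeds $Cr^{-n}$ for large $r$, which is a contradiction.

Otherwise, let $F^{(d)}$ be the lowest nonzero homogeneous part of $F$, of degree $d\ge1$. The functions $F_f$ and $F_1$ have exponential type, and $R$ has Gaussian tails. We may therefore expand (\ref{bf}) under the expectation. As $z\to0$,
\begin{equation}\label{expand}
\beta_f(z)-(1-\alpha)p_n(|z|)=2\sqrt{1-\alpha}\,\re\E F^{(d)}(Rz)+O(|z|^{d+1}).
\end{equation}
The homogeneous polynomial $z\mapsto\E F^{(d)}(Rz)$ is not zero. Indeed, let $z_1^{t_1}\cdots z_m^{t_m}$ be the lexicographically largest monomial of $F^{(d)}$. Since $R$ is upper triangular, the coefficient of this monomial is simply multiplied by $\E\prod_iR_{ii}^{t_i}>0$.

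After adjusting a phase, we can thus choose a unit vector $z_0$ with $\E F^{(d)}(Rz_0)>0$. By (\ref{expand}), $\beta_f(rz_0)>(1-\alpha)p_n(r)$ for all small $r>0$. For these $r$, the test $T^{[1]}_\alpha$ has a strictly smaller worst error than $T_f$. This is again a contradiction.
\end{proof}

\end{document}
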